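\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\Ent}{\mathcal{H}}

\begin{document}
\title{Parallel multiple selection with repeated keys:\\ time versus rounds in the comparison model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
If $n$ keys, not necessarily distinct, have entropy at most $H\ge 1$, then $r$ quantiles can be found sequentially in time $O(nH)$. We prove that a deterministic comparison-based algorithm doing this on $p$ nodes in time $\phi Hn/p$ needs $\Omega(\frac1\phi\log\frac{\log r}{H})$ rounds, for $\log^4n\le p\le n$. This holds even if $H$ is known and the bandwidth is unlimited.

For the congested clique with $n=\Theta(p^2)$ and $r\ge\log n$ we give a matching algorithm. In this range, deterministic time optimal multiple selection on inputs of entropy at most $1$ takes $\Theta(\log\log r)$ rounds, while $O(1)$ rounds suffice with randomization. If no bound on the entropy is given, the tight trade-off is $\Theta(1+\log\log r/\log(2\phi))$ rounds.
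\end{abstract}

\section{Introduction}
Nowicki \cite{Now} showed that $r$ order statistics of $n$ keys can be found deterministically on a congested clique of $p=\Theta(\sqrt n)$ nodes in time $O(\frac np\log(r+1))$ and $O(\log^*_{r+1}n)$ rounds. For $r\ge\log n$ this is a constant number of rounds. The time is optimal for distinct keys. When keys repeat, however, sequential algorithms can save the whole factor $\log r$. We determine how many rounds this saving costs in parallel. Logarithms are binary.

\subsection{Complexity measurements}
We use the measures of \cite{Now}. A round is a phase of local computation followed by communication, and the last local phase also counts as a round. The time of a round is the time of its slowest node, and the times of the rounds are added up. An algorithm is \emph{time optimal} if its time is within a constant factor of the optimal sequential time divided by $p$.

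All algorithms are \emph{comparison-based}. Keys can be copied, sent and compared, with outcome $<$, $=$ or $>$, and cannot be inspected in any other way.

\subsection{About multiple selection with repeated keys}
The input is a multiset $S$ of $n$ keys and a set $K$ of $r\le n$ ranks. For every $k\in K$ we must name an input key whose value is the $k$-th smallest, counted with multiplicity. Our lower bounds use the quantiles $K_r=\{\lceil jn/r\rceil:1\le j\le r\}$, so $r=n$ is sorting. If the distinct values have multiplicities $n_1,n_2,\dots$, the \emph{entropy} of $S$ is
$$\Ent(S)=\sum_j\frac{n_j}{n}\log\frac n{n_j}.$$

Let $\phi\ge1$ be an inefficiency factor, as in the trade-off of \cite{Now}. For the congested clique with $n=\Theta(p^2)$ and $\log n\le r\le n$ we prove the following bounds, in the worst case over $K$.
\begin{itemize}
\item Under the promise $\Ent(S)\le H$, where $1\le H\le\log r$, deterministic time $O(\phi Hn/p)$ takes
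$$\Theta\Big(1+\frac1\phi\log\frac{\log r}{H}\Big)$$
rounds (Theorems \ref{thm:lb} and \ref{thm:ub}).
\item With no promise, deterministic time $O(\phi(1+\Ent(S))n/p)$ takes $\Theta(1+\frac{\log\log r}{\log(2\phi)})$ rounds (Theorems \ref{thm:lb2} and \ref{thm:simple}).
\item With randomization, $O(1)$ rounds suffice for time $O((1+\Ent(S))n/p)$ with high probability (Theorem \ref{thm:simple}).
\end{itemize}
The first item is the main result. For example, sorting inputs of entropy at most $1$ is a linear time problem. Its deterministic time optimal solutions need $\Theta(\log\log n)$ rounds, and constant round solutions lose a factor $\Theta(\log\log n)$ in time. The number of rounds grows with $r$, whereas the bound of \cite{Now} decreases with $r$.

The lower bounds hold for all $r$ and all $\log^4n\le p\le n$, with unlimited bandwidth. They rely on repeated keys and are trivial for constant $r$, so they do not concern the selection of a single rank.

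\section{Previous and related results}
\subsection{Sequential models}
Munro and Spira \cite{MS} showed that a multiset can be sorted with $O(n(1+\Ent(S)))$ comparisons. Barbay, Ochoa and Satti \cite{BOS} gave multiple selection algorithms that adapt to repetitions. Chan \cite{Chan} proved a lower bound with a $\log^*$ factor for deterministic multi-pass selection, where the scarce resource is memory.

\subsection{Parallel models}
Deterministic sorting in time $O(\frac np\log n)$ takes $O(1)$ rounds in BSP with $p\le n^{1-\epsilon}$ \cite{Goo} and in the congested clique \cite{Len}. Time optimal selection takes $O(1)$ rounds with randomization \cite{GS}. Deterministically, Tiskin \cite{Tis} obtained $O(\log\log p)$ rounds and Nowicki \cite{Now} obtained $O(\log^*n)$. None of these bounds depends on the entropy.

The closest algorithmic result is the parallel entropy sort of Agrawal, Gilbert and Lim \cite{AGL}, with work $O(n(1+\Ent(S)))$ and polylogarithmic span. It runs in a fork-join model, where a scheduler balances the load continuously. Valiant's $\Omega(\log\log n)$ bound for the maximum \cite{Val} assumes that the $n$ comparisons of a round are chosen in advance. Our nodes compare adaptively within a round, so that argument does not apply. We know of no earlier round lower bound for entropy-sensitive algorithms.

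\subsection{Borrowed techniques}
Adversaries that confine keys to dyadic intervals come from \cite{BGLY,BCR}. In Lemma \ref{lem:round} we choose a random set of nodes and count keys by convexity. This is the K\H{o}v\'ari--S\'os--Tur\'an type of counting familiar from lower bounds for dispersers \cite{RT}. Redundant execution by processors that cannot communicate was studied in \cite{MRS}, and the hitting property of expander walks is from \cite{AKS}. Our redistribution and our use of active ranges adapt \cite{Now,Tis}.

\section{Congested clique and free communication}
Our algorithms run in the \emph{congested clique}. There are $p$ nodes, $n=\Theta(p^2)$, and each node starts with at most $n/p+1$ keys and knows $K$ as a sorted array. In a round each link carries $O(1)$ words, a word being a key or an $O(\log n)$-bit integer. Sending or receiving a word takes unit time. A node reports answers by giving a key and an interval of ranks, meaning that this key answers all ranks of $K$ in the interval.

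Our lower bounds hold in the stronger \emph{free communication model}. In each round each node runs a decision tree that may compare any two input keys. The tree may depend on all outcomes obtained by all nodes in earlier rounds. Only comparisons take time, and the output is a function of all the outcomes. Every deterministic comparison-based algorithm for the congested clique or BSP is an algorithm in this model, with no more rounds and no more time.

\section{Adversary for a single round}
The adversary wants to leave many keys undecided, but every bit it reveals about a key adds to the entropy. It therefore reveals far fewer bits than the nodes make comparisons. Most nodes then merely repeat each other's discoveries. A constant fraction of the keys is discovered only by a minority of the nodes, and the adversary continues on those keys against that minority.

\subsection{States}
A \emph{cell of depth $t$} is an open interval $(j2^{-t},(j+1)2^{-t})\subseteq(0,1)$ with $j$ an integer. In a \emph{state}, each key is of one of four kinds:
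\begin{itemize}
\item a \emph{background} key has value $0$;
\item a \emph{regular} key has a cell, and its value is the midpoint of that cell;
\item an \emph{exceptional} key has an arbitrary fixed real value;
\item an \emph{open} key has a cell but no value yet.
\end{itemize}
Keys of the first three kinds are \emph{fixed}. The cells of all open keys have the same depth. The \emph{cost} of a state is the sum, over the regular and open keys, of the depths of their cells. To \emph{close} an open key is to make it regular, which does not change the cost.

A \emph{completion} is an input obtained by giving each open key a value in its cell. It is \emph{tame} if the open keys of each cell take at most two different values. Every change of state below can only shrink the set of completions. A node is \emph{settled} if its outcomes in the current round are the same on all completions.

\begin{lemma}\label{lem:entropy}
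Suppose that at most $n/100$ keys are not background keys, and at most $n/(50\log(8n))$ keys are exceptional. Then every tame completion has entropy at most $\frac12+2\,\mathrm{cost}/n$.
\end{lemma}
\begin{proof}
Give weight $3/4$ to the value $0$ and weight $1/(8n)$ to each exceptional value. For every cell of depth $t$, give weight $4^{-t}/64$ to its midpoint and to each of the at most two values of its open keys. Weights given to the same value are added. There are $2^t$ cells of depth $t$, so the total weight is at most $\frac34+\frac18+\frac6{64}<1$.

By Gibbs' inequality, $n\Ent(S)$ is at most the sum over all keys of $\log(1/\text{weight})$. Hence
$$n\Ent(S)\le n\log\tfrac43+\tfrac{6n}{100}+2\,\mathrm{cost}+\tfrac n{50}\le\tfrac n2+2\,\mathrm{cost}.$$
\qed
\end{proof}

\subsection{Pinned keys}
A \emph{$\Delta$-refinement} replaces the cell of every open key by one of its $2^\Delta$ subcells lying $\Delta$ levels deeper. With $a$ open keys it raises the cost by $a\Delta$. Its \emph{trial input} places every open key at the midpoint of its new cell. A node \emph{pins} an open key $e$ if, on the trial input, it compares $e$ with another key whose value lies in the new cell of $e$.

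\begin{lemma}\label{lem:stable}
If we refine a state and then close a set of keys that includes all keys pinned by node $v$, then $v$ is settled.
\end{lemma}
\begin{proof}
Follow the comparisons of $v$ on the trial input. Suppose one of them involves a key $e$ that is still open and another key $f$. The trial value of $f$ is outside the cell of $e$. So either $f$ is fixed outside this cell, or $f$ is open in a different cell of the same depth. In both cases the outcome is the same on all completions. The same is true when both keys are fixed. By induction, $v$ follows the same path on every completion. \qed
\end{proof}

\begin{lemma}\label{lem:pins}
Suppose that node $v$ makes at most $\tau$ comparisons on every completion. In a $\Delta$-refinement with independent uniformly random subcells, the expected number of keys pinned by $v$ is at most $6\tau/\Delta$.
\end{lemma}
\begin{proof}
For each comparison of $v$ on the trial input, record its outcome and whether it pins a key. There are at most $6^\tau$ records. A record $\rho$ determines which comparisons were made and which keys were pinned. Let $x(\rho)$ be the number of pinned keys.

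Fix $\rho$, and join two pinned keys if a pinning comparison was made between them. For $\rho$ to occur, all keys of a component of size $s\ge2$ must choose the same cell. This has probability at most $2^{-\Delta(s-1)}\le2^{-\Delta s/2}$. A key forming a component of size one must choose a cell containing the value of a particular fixed key. This has probability at most $2^{-\Delta}$. These events concern disjoint sets of keys, so $\Pr[\rho]\le2^{-\Delta x(\rho)/2}$. Therefore
$$\tfrac\Delta2\,\mathbb E\,x(\rho)\le\mathbb E\log\frac1{\Pr[\rho]}\le\tau\log6\le3\tau.$$
\qed
\end{proof}

\subsection{Settling all nodes}
\begin{lemma}\label{lem:round}
Let $\lambda\in\{\frac12,1,2,4,\dots\}$ and $p\ge100\lambda^2$. Suppose that the number $a$ of open keys is a power of two with $a\ge2^{8\lambda}$, and that in the current round every node makes at most $\tau$ comparisons on every completion. By refining and closing keys we can settle all nodes so that:
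\begin{itemize}
\item the number of open keys becomes a power of two between $2^{1-8\lambda}a$ and $a/2$;
\item the cost grows by at most $12p\tau/\lambda+2a$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\lambda=2^{L-1}$, $\lambda_k=\lambda/2^k$ and $s_k=p/4^k$. We perform steps $k=0,\dots,L$. Before step $k$ there are $a_k$ open keys, and all nodes outside a set $J_k$ with $|J_k|\le s_k$ are settled. Initially $a_0=a$ and $J_0$ contains all nodes.

In step $k$ let
$$\Delta_k=\Big\lfloor\frac{6s_k\tau}{\lambda_ka_k}\Big\rfloor+1 .$$
For a $\Delta_k$-refinement, run the nodes of $J_k$ on the trial input from the beginning of the round. Let $\deg(e)$ be the number of them that pin $e$. By Lemma \ref{lem:pins}, for some refinement the average of $\deg(e)$ over the open keys is at most $\lambda_k$. Apply that refinement.

Suppose $k<L$, so $\lambda_k\ge1$. Put each node of $J_k$ into $J_{k+1}$ independently with probability $1/8$. Call an open key \emph{free} if no node of $J_k\setminus J_{k+1}$ pins it. Key $e$ is free with probability $8^{-\deg(e)}$. By convexity the expected fraction of free keys is at least $8^{-\lambda_k}$. Since $s_k\ge100\lambda_k^2$, the Chernoff bound gives
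$$\Pr\big[|J_{k+1}|>s_k/4\big]\le e^{-s_k/24}\le\tfrac12\,8^{-\lambda_k}.$$
So for some choice $|J_{k+1}|\le s_{k+1}$ and at least $a_{k+1}=\frac12 8^{-\lambda_k}a_k$ keys are free. Keep exactly $a_{k+1}$ free keys open and close the rest. By Lemma \ref{lem:stable} the nodes of $J_k\setminus J_{k+1}$ are settled.

If $k=L$, then $\lambda_k=\frac12$, so at least half of the open keys have $\deg(e)=0$. Keep $a_L/2$ of these open and close the rest. Now all nodes are settled.

In total the number of open keys is divided by $2^\gamma$, where
$$\gamma=\sum_{k<L}(3\lambda_k+1)+1=6\lambda-2+L\le8\lambda-1 .$$
In particular all the $a_k$ are integers. They at least halve in each step, so the cost grows by
$$\sum_ka_k\Delta_k\le\sum_k\Big(\frac{6p\tau}{\lambda2^k}+a_k\Big)\le\frac{12p\tau}\lambda+2a .$$
\qed
\end{proof}

\section{Lower bounds}
In this section $\log^4n\le p\le n$, and algorithms are deterministic, work in the free communication model and compute the quantiles $K_r$.

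\subsection{Many rounds}
The length of a round may depend on the input, while Lemma \ref{lem:round} needs a bound in advance. The adversary therefore begins each round by forcing it to be as long as possible. Let $T^*=\lceil\frac np\log^2n\rceil$, and note that $T^*\le2n/\log^2n$.

\begin{lemma}\label{lem:many}
Consider an algorithm with $R\ge1$ rounds in which no node makes more than $T^*$ comparisons in a round. Let $\lambda\in\{\frac12,1,2,4,\dots\}$, and suppose that $g=200\cdot2^{8\lambda R}$ is at most $\log r$. Then there are numbers $0=t_0\le t_1\le\dots\le t_R$ such that, with $h_i=\frac35+24t_i/\lambda$:
\begin{enumerate}
\item[(a)] for $1\le i\le R$, some input of entropy at most $h_{i-1}$ takes time at least $t_in/p$;
\item[(b)] if $gh_R\le\log r$, the algorithm errs on some input of entropy at most $h_R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The hypothesis gives $\log n\ge\log r\ge3200$, $R\le\frac14\log\log n$ and $p\ge100\lambda^2$. Initially the number of open keys is the largest power of two not exceeding $n/100$. Their cell is $(0,1)$, and all other keys are background keys.

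Before round $i$, all completions agree on all earlier outcomes, so the decision trees of round $i$ are determined. Let $\tau_i\le T^*$ be the largest number of comparisons that any node makes in this round on any completion. Choose a node and a completion attaining it. Make the at most $2\tau_i$ open keys compared by this node exceptional, with their values in this completion. Close further keys until exactly half of the previously open keys remain open. Round $i$ now takes time $\tau_i$ on every completion. Then apply Lemma \ref{lem:round} with $\tau=\tau_i$, and put $t_i=\frac pn(\tau_1+\dots+\tau_i)$.

Each round divides the number of open keys by a factor between $4$ and $2^{8\lambda}$. So this number is always at least $n/g\ge n/\log n$. This exceeds both $4T^*$ and $2^{8\lambda}$, so all the steps above are possible. The number of exceptional keys is at most
$$2RT^*\le\frac{n\log\log n}{\log^2n}\le\frac n{50\log(8n)} .$$
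The terms $2a$ of Lemma \ref{lem:round} decrease geometrically, so after round $i$
$$\mathrm{cost}\le\frac n{50}+\frac{12nt_i}\lambda\le\frac{nh_i}2 .$$
By Lemma \ref{lem:entropy} and the first of these inequalities, tame completions then have entropy at most $h_i$.

For (a), take any tame completion in round $i$ just before Lemma \ref{lem:round} is applied. The cost has not grown since the end of round $i-1$, and the first $i$ rounds take time $t_in/p$.

For (b), let $d$ be the depth of the open cells after round $R$. The open keys alone contribute at least $dn/g$ to the cost, so $d\le gh_R/2\le\frac12\log r$. Hence some cell holds at least
$$\frac n{g2^d}\ge\frac n{\sqrt r\log r}\ge\frac{2n}r\ge\max\{2,\lceil n/r\rceil\}$$
open keys. Give them a common value $y$ in this cell, different from all fixed values, and put the other open keys at their midpoints. The keys of value $y$ occupy an interval of ranks, which contains some $k\in K_r$.

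If the algorithm is correct on this input, it names for rank $k$ a key $e$ of value $y$. Move $e$ slightly down if $k$ is the last rank of the interval, and slightly up otherwise. The $k$-th smallest value is still $y$. No outcome changes, so the algorithm still names $e$, which is now wrong. Both inputs are tame completions. \qed
\end{proof}

\subsection{Known entropy}
\begin{theorem}\label{thm:lb}
Let $\log^4n\le p\le n$ and $H,\phi\ge1$. Suppose that a deterministic comparison-based algorithm, with free communication, finds the quantiles $K_r$ of every input of entropy at most $H$ within $R\ge1$ rounds and time $\phi Hn/p$. Then
$$R>\frac1{960\,\phi}\log\frac{\log r}{200H}.$$
\end{theorem}
\begin{proof}
Suppose not. Let $\lambda$ be the power of two with $60\phi\le\lambda<120\phi$. Then $g=200\cdot2^{8\lambda R}$ satisfies $gH\le\log r$. In particular $\phi H\le\log n$, so the time bound is below $T^*$. Cut every node off after $T^*$ comparisons in a round, and cut or pad the algorithm to exactly $R$ rounds. This changes neither the time nor the output on inputs of entropy at most $H$.

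Apply Lemma \ref{lem:many}. We have $h_0\le H$. If $h_{i-1}\le H$, then (a) gives $t_i\le\phi H$, so $h_i\le\frac35+\frac25H\le H$. Thus $h_R\le H$. By (b) the algorithm errs on an input of entropy at most $H$, a contradiction. \qed
\end{proof}

\subsection{Unknown entropy}
\begin{theorem}\label{thm:lb2}
Let $\log^4n\le p\le n$ and $\phi\ge1$. Suppose that a deterministic comparison-based algorithm, with free communication, finds the quantiles $K_r$ of every input $S$ within $R\ge1$ rounds and time $\phi(1+\Ent(S))n/p$. Then
$$R>\frac{\log\log r-\log320}{\log(784\,\phi)}.$$
\end{theorem}
\begin{proof}
Otherwise $320(784\phi)^R\le\log r$. The time bound is then below $T^*$, and Lemma \ref{lem:many} applies with $\lambda=\frac12$ and $g=200\cdot16^R$. By (a), $t_i\le\phi(1+h_{i-1})$. Hence
$$1+h_i=\tfrac85+48t_i\le49\phi(1+h_{i-1}),$$
and $h_R\le\frac85(49\phi)^R$. So $gh_R\le320(784\phi)^R\le\log r$, and by (b) the algorithm errs. \qed
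\end{proof}

\section{Multiple selection by blocks}
We now match both bounds in the congested clique, for $n=\Theta(p^2)$ and any set $K$ of $r\ge\log n$ ranks. We may assume that $n$ is large. We first reduce the problem to executing independent tasks of unknown lengths.

\subsection{Redistribution of elements}
A node cannot afford to contact all others in every round, since that alone takes time $\Theta(n/p)$. We use the following forms of standard primitives.

\begin{lemma}\label{lem:tools}
Let $p$ be a power of four, and let each node hold at most $M$ words, where $\sqrt p\le M=O(p)$. Each of the following takes $O(1)$ rounds.
\begin{enumerate}
\item[(a)] Computing prefix sums and broadcasting the total, in time $O(M)$.
\item[(b)] Numbering the words in node order and giving each node a prescribed interval of $O(M)$ of them, in time $O(M)$.
\item[(c)] Sending word $i$ of each node $v$ to node $\pi_i(v)$, where every $\pi_i$ is a permutation of the nodes, in time $O(M)$.
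\item[(d)] Sorting, in time $O(M\log p)$.
\end{enumerate}
Each movement can be replayed backwards to return annotations.
\end{lemma}
\begin{proof}
(a) Use a tree of degree $\sqrt p$.

(b) Obtain the numbers from (a), and relay word number $i$ through node $i\bmod p$. Each source and each destination has an interval of $O(p)$ numbers, so each link carries $O(1)$ words. Each relay handles $O(M)$ words.

(c) By padding and by repeating $O(1)$ times, assume that $M\le p$ is a power of two. Split the nodes into groups of size $M$. Each node sends word $i$ to the $i$-th member of its group. That member receives $M$ words with distinct destinations and forwards them.

(d) Columnsort \cite{Lei} sorts $s$ columns whose common length is even, divisible by $s$ and at least $2s^2$. It sorts the columns four times, and after these sorts it applies a transposition, its inverse, a shift by half a column, and its inverse. Pad to exactly $M$ items per node, $M$ a power of two. To sort on $u$ nodes, let $s$ be the largest power of two not exceeding $\min\{u,p^{1/5}\}$, and sort each column recursively on $u/s$ nodes. The recursion has constant depth and ends in local sorts.

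All movements have the form (c). The transposition sends the item at offset $o$ of node $v\in\{0,\dots,u-1\}$ to node $(o\bmod s)u/s+\lfloor v/s\rfloor$. For each fixed value of $(o-v)\bmod M$ this is a permutation of the nodes. A cyclic shift of positions is a cyclic shift of nodes for each fixed offset; the column that wraps around is left as it is. \qed
\end{proof}

The methods of (a) and (b) work for any $p$. We use them to move the input to more than a quarter of the nodes, so from now on $p$ is a power of four.

\subsection{Tasks}
Cut the input into $N=n/m$ \emph{blocks} of $m=\sqrt p$ keys, spread evenly over the nodes. If $m$ does not divide $n$, add fewer than $m$ copies of $+\infty$. This changes no answer and raises the entropy by $o(1)$. Let $\ell=\lceil\log(r\log n)\rceil=O(\log r)$.

The \emph{task} of a block is the following sequential program. Find the median in linear time \cite{BFPRT} and split the keys into smaller, equal and larger ones. Recurse on the smaller and on the larger keys, for $\ell$ levels in all. This cuts the block into nonempty \emph{pieces} with disjoint ranges. A piece is either a class of keys equal to a pivot, or an unsorted \emph{gap} of at most $m/2^\ell$ keys. Finally, compute the minimum, maximum and size of each piece.

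A task uses $O(m)$ words of memory, so it can be interrupted and moved. Its \emph{length} is its number of steps.

\begin{lemma}\label{lem:tasks}
For a constant $c$, each task has length at most $cm\log r$, and the total length is at most $cn(1+\Ent(S))$. There are $O(n(1+\Ent(S))/\log n)$ pieces.
\end{lemma}
\begin{proof}
A key that occurs $\mu$ times in its block $B$ takes part in at most $\min\{\ell,1+\log(m/\mu)\}$ levels. So the task has length $O(m\min\{\ell,1+\Ent(B)\})$. By concavity of entropy, $\sum_Bm\Ent(B)\le n\Ent(S)$.

All values of $B$ except at most one have $\mu\le m/2$, and then $\mu\log(m/\mu)\ge\log m$. So $B$ has at most $1+m\Ent(B)/\log m$ distinct values, and no more pieces than that. Sum over the blocks. \qed
\end{proof}

\begin{lemma}\label{lem:finish}
Suppose that all tasks are finished and each node holds $O(N/p)$ of them. Then multiple selection can be completed in $O(1)$ rounds and time $O((1+\Ent(S))n/p)$, with no knowledge of $\Ent(S)$.
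\end{lemma}
\begin{proof}
Let $\mathrm{lo}(y)$ be the total size of the pieces with maximum below $y$. Let $\mathrm{up}(y)$ be the total size of the pieces with minimum at most $y$. Put $\delta=N\lfloor m/2^\ell\rfloor$. In each block at most one gap has $y$ in its range, so
$$0\le\#\{\text{keys}<y\}-\mathrm{lo}(y)\le\delta,\qquad 0\le\mathrm{up}(y)-\#\{\text{keys}\le y\}\le\delta .$$
A gap $G$ is \emph{active for $k$} if $\mathrm{lo}(\min G)<k\le\mathrm{up}(\max G)$. Otherwise the $k$-th smallest value lies outside the range of $G$. So a gap that is active for no $k\in K$ can be replaced by $|G|$ copies of its minimum without changing any answer.

Let $y^-$ and $y^+$ be the values of ranks $k-\delta$ and $k+\delta$, or $-\infty$ and $+\infty$ if these ranks do not exist. By the inequalities above, a gap active for $k$ has $\max G\ge y^-$ and $\min G\le y^+$. The gaps with $y^-$ or $y^+$ in their range hold at most $2\delta$ keys. At most $2\delta$ keys lie strictly between $y^-$ and $y^+$. So all active gaps together hold at most $4\delta r\le4n/\log n$ keys.

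Spread the descriptions of the pieces evenly and sort their endpoints, with minima before maxima in case of ties. Prefix sums give $\mathrm{lo}$ at each minimum and $\mathrm{up}$ at each maximum. Return these numbers to the descriptions, test each gap by binary search in $K$, and return the result to the node holding the gap.

Now represent each key of an active gap by an item of weight one. Represent every other piece by its minimum, with its size as the weight. Spread the items evenly, sort them and compute prefix sums of the weights. Each item learns an interval of ranks, and it answers the ranks of $K$ in that interval.

By Lemma \ref{lem:tasks}, both sorts and the binary searches involve $O(n(1+\Ent(S))/\log n)$ items. Lemma \ref{lem:tools} gives the bounds. \qed
\end{proof}

\subsection{Two simple schedules}
It remains to execute the tasks. The deterministic schedules work in phases of $O(1)$ rounds. After each phase, the unfinished tasks and the newly finished tasks are separately spread evenly by Lemma \ref{lem:tools}(b). There will be $O(\log\log n)$ phases, so each node ends with $O(N/p)$ finished tasks.

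\begin{theorem}\label{thm:simple}
Let $n=\Theta(p^2)$, $r\ge\log n$ and $\phi\ge1$. With no knowledge of $\Ent(S)$, multiple selection in the congested clique can be solved:
\begin{enumerate}
\item[(a)] deterministically in $O(1+\frac{\log\log r}{\log(2\phi)})$ rounds and time $O(\phi(1+\Ent(S))n/p)$;
\item[(b)] by a randomized algorithm in $O(1)$ rounds and, with high probability, time $O((1+\Ent(S))n/p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\psi=\lceil2\phi\rceil$. In phase $i$, advance each of the $a_i$ unfinished tasks by up to $\psi^im$ steps. All tasks finish within $\lceil\log_\psi(c\log r)\rceil$ phases. For $i>1$, the quantity $a_i\psi^im$ is at most $\psi$ times the number of steps executed in phase $i-1$. So $\sum_ia_i\psi^im=O(\phi n(1+\Ent(S)))$. Phase $i$, with the redistribution after it, takes time $O(a_i\psi^im/p+m\log r)$. The terms $m\log r$ sum to $o(n/p)$.

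(b) For each $j\le\lceil N/p\rceil$, node $j$ announces an independent uniformly random cyclic shift of the nodes. The $j$-th task of every node is moved by this shift, using Lemma \ref{lem:tools}(c), and is run to completion. The load of a node is a sum of $O(\sqrt p)$ independent variables of size $O(\sqrt p\log n)$, and its mean is at most $cn(1+\Ent(S))/p$. By Hoeffding's inequality it exceeds its mean by $n/p$ with probability at most $\exp(-\Omega(\sqrt p/\log^2n))$. Take a union bound over the nodes.

In both cases finish with Lemma \ref{lem:finish}. \qed
\end{proof}

\subsection{Replication along an expander}
When a bound $H$ is known, extra time can be used much better by running each task on about $\phi$ nodes at once. We need two known facts.
\begin{itemize}
\item There is an $8$-regular graph on $\mathbb Z_{\sqrt p}\times\mathbb Z_{\sqrt p}$, given by four explicit affine bijections and their inverses, whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Gabber and Galil; see \cite[Theorem 8.2]{HLW}).
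\item Suppose that the normalized nontrivial eigenvalues of a regular graph have absolute value at most $\alpha$. Then a random walk of $t$ steps from a uniform vertex stays inside a given set of density $\beta$ with probability at most $(\alpha+\beta)^t$ (\cite{AKS}; see \cite[Theorem 3.6]{HLW}).
\end{itemize}
We place the twelfth power of the first graph on the nodes. It has constant degree $q=8^{12}$ and $\alpha\le(25/32)^6<1/4$. Each of its $q$ edge labels is a permutation of the nodes.

We may assume $\phi\le\log\log n$, as this value already gives $O(1)$ rounds. Put
$$D=\lceil\phi\rceil+2,\qquad W=cn(2+H),\qquad Q=\Big\lceil\frac1{D-2}\log\frac{2\log r}H\Big\rceil .$$
By Lemma \ref{lem:tasks}, $W$ bounds the total length of the tasks. Below, $a$ is the current number of unfinished tasks.

\begin{algorithm}
\caption{Multiple selection for $\Ent(S)\le H$}\label{alg}
\begin{algorithmic}[1]
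\State each node runs its tasks, one after another, for at most $\lceil DW/p\rceil$ steps
\While{$a>NH/\log r$}
\State spread the unfinished tasks evenly
\State add empty tasks until every node has $q^{D-1}\lceil a/(pq^{D-1})\rceil$ tasks
\State each node assigns its tasks equally to the walks of $D-1$ steps starting at it
\State send a copy of each task, in its current state, to each of the $D$ nodes of its walk
\State each node runs its copies for at most $\tau=\lceil D(W/Q+am)/p\rceil$ steps in total
\State return the copies, and keep the most advanced copy of each task
\EndWhile
\State spread the remaining tasks evenly and run them to completion
\State find the answers by Lemma \ref{lem:finish}
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm \ref{alg}}
\begin{theorem}\label{thm:ub}
Let $n=\Theta(p^2)$, $r\ge\log n$, $1\le H\le\log r$ and $\phi\ge1$. On inputs of entropy at most $H$, multiple selection in the congested clique can be solved deterministically in $O(1+\frac1\phi\log\frac{\log r}H)$ rounds and time $O(\phi Hn/p)$.
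\end{theorem}
\begin{proof}
Call a node \emph{busy} in a phase if it uses all its allowed steps without finishing everything it was given. In line 1 at most $p/D$ nodes are busy, so afterwards $a\le2N/D$.

\emph{Communication.} Inside the loop $a/p=\Omega(\sqrt p/\log n)$, while $q^{D-1}$ is polylogarithmic in $n$. So after padding there are at most $2a$ tasks. Let every node give its $j$-th task the same sequence of edge labels. Then lines 6 and 8 are instances of Lemma \ref{lem:tools}(c), with load $O(Dam/p)=O(p)$. Hence an iteration takes $O(1)$ rounds and time $O(\tau)$.

\emph{Iterations with at least $p/4$ busy nodes.} Let $z$ be the total advance of the copies that are kept. All copies together advance by at most $Dz$ steps, so
$$z\ge\frac{p\tau}{4D}\ge\frac W{4Q}.$$
The values $z$ sum to at most $W$. So there are at most $4Q$ such iterations, and their values $\tau$ sum to at most $4DW/p$.

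\emph{Other iterations.} A task stays unfinished only if all nodes of its walk are busy. All walks carry the same number of tasks, and at most a fraction $(\frac14+\frac14)^{D-1}$ of the walks stay among the busy nodes. So $a$ drops to at most $2a\cdot2^{-(D-1)}=a2^{-(D-2)}$. There are therefore at most $Q$ such iterations. Their values $a$ sum to at most $2N$, so their values $\tau$ sum to at most $D(W+2n)/p+Q$.

Line 10 takes time $O((\frac{NH}{p\log r}+1)\,m\log r)=O(nH/p)$, and line 11 also takes time $O(nH/p)$. In total we use $O(Q)$ rounds and time $O(DW/p)=O(\phi Hn/p)$. \qed
\end{proof}

\section{Summary}
For deterministic comparison-based algorithms in the congested clique with $n=\Theta(p^2)$ and $r\ge\log n$, Theorems \ref{thm:lb} and \ref{thm:ub} determine how far the time bound of \cite{Now} can be improved on inputs with repeated keys. Take $H=1$, where the sequential time is $\Theta(n)$. With $R$ rounds, $R$ at least a suitable constant, the best possible time is
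$$\Theta\Big(\frac np\Big(1+\frac{\log\log r}R\Big)\Big).$$
So the factor $\log r$ can be lowered to $\log\log r$ in a constant number of rounds, and no further. More bandwidth does not help, while randomization removes the factor entirely.

For $r<\log n$ the lower bounds still hold, and our algorithms apply with $r$ replaced by $\lceil\log n\rceil$. We have not determined the exact trade-off in that range.

\begin{thebibliography}{99}
\bibitem{AGL} K. Agrawal, S. Gilbert, W.\,Q. Lim. Parallel working-set search structures. SPAA 2018. arXiv:1805.05787.
\bibitem{AKS} M. Ajtai, J. Koml\'os, E. Szemer\'edi. Deterministic simulation in LOGSPACE. STOC 1987.
\bibitem{BOS} J. Barbay, C. Ochoa, S.\,R. Satti. Synergistic sorting, multiselection and deferred data structures on multisets. arXiv:1608.06666, 2016.
\bibitem{BFPRT} M. Blum, R.\,W. Floyd, V. Pratt, R.\,L. Rivest, R.\,E. Tarjan. Time bounds for selection. J. Comput. Syst. Sci. 7, 1973.
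\bibitem{BGLY} A. Borodin, L.\,J. Guibas, N.\,A. Lynch, A.\,C. Yao. Efficient searching using partial ordering. Inf. Process. Lett. 12, 1981.
\bibitem{BCR} G.\,S. Brodal, S. Chaudhuri, J. Radhakrishnan. The randomized complexity of maintaining the minimum. Nordic J. Comput. 3, 1996.
\bibitem{Chan} T.\,M. Chan. Comparison-based time-space lower bounds for selection. ACM Trans. Algorithms 6, 2010.
\bibitem{GS} A.\,V. Gerbessiotis, C.\,J. Siniolakis. Deterministic sorting and randomized median finding on the BSP model. SPAA 1996.
\bibitem{Goo} M.\,T. Goodrich. Communication-efficient parallel sorting. SIAM J. Comput. 29, 1999.
\bibitem{HLW} S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc. 43, 2006.
\bibitem{Lei} T. Leighton. Tight bounds on the complexity of parallel sorting. IEEE Trans. Comput. C-34, 1985.
\bibitem{Len} C. Lenzen. Optimal deterministic routing and sorting on the congested clique. PODC 2013. arXiv:1207.1852.
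\bibitem{MRS} G. Malewicz, A. Russell, A.\,A. Shvartsman. Distributed scheduling for disconnected cooperation. Distributed Computing 18, 2006.
\bibitem{MS} J.\,I. Munro, P.\,M. Spira. Sorting and searching in multisets. SIAM J. Comput. 5, 1976.
\bibitem{Now} K. Nowicki. Parallel multiple selection by regular sampling. arXiv:1611.05549, 2016.
\bibitem{RT} J. Radhakrishnan, A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. SIAM J. Discrete Math. 13, 2000.
\bibitem{Tis} A. Tiskin. Parallel selection by regular sampling. Euro-Par 2010, LNCS 6272.
\bibitem{Val} L.\,G. Valiant. Parallelism in comparison problems. SIAM J. Comput. 4, 1975.
\end{thebibliography}
\end{document}
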